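\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\XXX}{\mathcal{X}}

\title{One Greedy Argument for Randomized Fairness\\ in Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Becker, D'Angelo, Ghobadi and Gilbert studied how to choose a random seed set of expected size at most $k$ so as to maximize the expected coverage of the worst-off of $m$ communities. For the Triggering model with efficiently samplable live-edge graphs, they showed that a $1-1/e$ fraction of the optimum, less an additive $\eps$, can be reached in polynomial time with high probability. This holds both when seeds must be drawn independently (node-based problem) and when they may be correlated (set-based problem). Their proof uses a linear program for the first problem, and a covering algorithm with a submodular maximization oracle for the second.

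We prove both results, under the same assumptions, by one short greedy argument. The algorithm spends the budget in small portions, each on seeding one node when a die shows one face, and picks each portion to maximize a soft minimum of the coverages. Independent dice give a node-based solution. A single shared die gives a set-based solution supported on $O(\eps^{-2}\log(2m))$ sets. The only outside results used are the inequalities of Jensen and Hoeffding.
\end{abstract}

\section{Introduction}
Influence maximization asks for $k$ seed nodes from which information spreads as widely as possible through a network~\cite{KKT}. A seed set with large total spread may still neglect a community. Fish et al.~\cite{Fish} and Tsang et al.~\cite{Tsang} therefore proposed to maximize the coverage of the worst-off individual or community. For deterministic seed sets this objective admits no constant-factor approximation unless $P=NP$, and natural greedy rules perform badly~\cite{Fish}.

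Becker, D'Angelo, Ghobadi and Gilbert~\cite{BDGG} allow the seed set to be random, and measure both its size and the coverages in expectation. In their \emph{node-based} problem the nodes become seeds independently, and in their \emph{set-based} problem any distribution is allowed. Their main result~\cite[Theorems~4.5 and~4.9]{BDGG} is that, in the Triggering model, each problem can be approximated to within a factor $1-1/e$ and an additive error $\eps$, in polynomial time and with probability $1-\delta$. For $n$ nodes and $m$ communities, their set-based solution has support $O(\eps^{-2}n\log m/k)$.

A small example suggests our approach. Take two isolated nodes, each its own community, and let $k=1$. A fair coin gives both nodes coverage $1/2$. A greedy algorithm for the minimum coverage misses this solution for two reasons. It spends a whole seed at once, and the minimum does not register progress until both nodes have been helped. We show that, on every instance, it is enough to repair these two defects: split the seeds into small portions, and soften the minimum.

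\paragraph{Our Contribution.}
We give a single proof of both theorems of~\cite{BDGG}. The setting is theirs: the Triggering model with live-edge graphs that can be sampled in polynomial time, an integer budget, and an explicit list of communities. A portion of a seed is an instruction ``seed $v$ if an $N$-sided die shows $j$'', and it costs $1/N$. We choose $kN$ instructions greedily. Lemma~\ref{lem:step} shows that some instruction always closes about a $1/(kN)$ fraction of the gap between the soft minimum and the optimum, which gives the factor $1-1/e$. The lemma does not depend on how the dice of different instructions are correlated. Taking them independent proves the node-based theorem (Theorem~\ref{thm:nodes}), and taking them equal proves the set-based one (Theorem~\ref{thm:sets}).

For comparison, the proof in~\cite{BDGG} has three parts. The first approximates the coverage of all $2^n$ seed sets at once and transfers solutions from the sampled instance to the true one. The second compares the node-based objective with a linear program and calls an LP solver. The third runs Young's covering algorithm~\cite{Young95}, reduces its oracle from expected size $k$ to size $k$ in two lemmas, and invokes the greedy theorem of Nemhauser, Wolsey and Fisher~\cite{NWF}. Our proof needs no sampled instance, linear program, oracle or rounding step. It consists of one potential and one recurrence.

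Nothing is lost in the statements. Our node-based solution is measured against the set-based optimum, which can only be larger, and our support bound does not have the factor $n/k$. A short addendum covers the variant of~\cite{BDGG} in which every seed set has exactly $k$ nodes. We claim no improvement in running time.

\paragraph{Further Related Work.}
The set-based problem is a case of randomized robust submodular maximization. The shortest earlier route that we know is that of Krause, Roper and Golovin~\cite{KRG} and Chen, Lucier, Singer and Syrgkanis~\cite{CLSS}; see also Kawase and Sumita~\cite{KS}. It nests the greedy algorithm inside a no-regret algorithm, and it already gives support of order $\eps^{-2}\log m$. This route needs a regret bound as well as the greedy guarantee, and it leaves the node-based problem to a second argument: passing to marginals through the correlation gap~\cite{ADSY} only guarantees $(1-1/e)^2$. For the node-based problem, \cite{BDGG} also points to the multi-objective continuous greedy algorithm of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}, which solves a linear program in each step. So does the randomized greedy algorithm of Spaeh and Miyauchi~\cite{SM}. Wilder~\cite{Wilder} treats both independent and correlated strategies, using random smoothing, a Frank--Wolfe method and swap rounding.

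Our ingredients have precedents. The exponential potential and its one-step estimate~\eqref{eq:gain} are standard in packing and covering~\cite{Young95}. Chekuri, Jayram and Vondr\'ak~\cite{CJV} merge multiplicative weights with the continuous greedy algorithm. Closest to our analysis, Anari et al.~\cite{Anari} run a continuous greedy algorithm on a soft minimum to obtain an online bi-criteria result. With independent dice, our step is a one-coordinate form of the measured continuous greedy step of Feldman, Naor and Schwartz~\cite{FNS}. Greedy selection of items that are switched on by random colors appears in the \textsc{TabularGreedy} algorithm of Streeter, Golovin and Krause~\cite{SGK}. What we add is a discrete step that is valid for arbitrarily correlated dice, so that one elementary analysis produces both kinds of solution directly.

\section{Preliminaries}\label{sec:prelim}

\subsection{Influence Maximization}
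Let $G=(V,A)$ be a directed graph on $n$ nodes, let $k\in[n]=\{1,\dots,n\}$ be the budget, and let $\CCC$ be a list of $m\ge1$ non-empty, possibly overlapping communities $C\subseteq V$. In the \emph{Triggering model}~\cite{KKT}, each node independently keeps a random subset of its incoming arcs. The kept arcs form the \emph{live-edge graph} $L$. Like the algorithms of~\cite{BDGG}, ours requires that $L$ can be sampled in polynomial time. This holds for the Independent Cascade and Linear Threshold models, and we assume it throughout.

Write $\rho_L(B)$ for the set of nodes reachable in $L$ from $B\subseteq V$. The \emph{coverage} of community $C$ is
\[
  \sigma_C(B):=\E_L\big[\,|\rho_L(B)\cap C|/|C|\,\big].
\]
It is monotone in $B$, takes values in $[0,1]$, and vanishes at $B=\emptyset$.

\subsection{Fairness via Randomization}
Let $\PPP$ be the set of distributions $p$ on subsets of $V$ with $\E_{S\sim p}|S|\le k$. Let $\XXX$ be the set of $x\in[0,1]^V$ with $\sum_v x_v\le k$, and write $S\sim x$ when each $v$ belongs to $S$ independently with probability $x_v$. Put $\sigma_C(p):=\E_{S\sim p}\sigma_C(S)$ and $\sigma_C(x):=\E_{S\sim x}\sigma_C(S)$. The set-based and node-based optima are
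\[
  \opt_\PPP:=\max_{p\in\PPP}\min_{C\in\CCC}\sigma_C(p)
  \qquad\text{and}\qquad
  \opt_\XXX:=\max_{x\in\XXX}\min_{C\in\CCC}\sigma_C(x).
\]
For $x\in\XXX$ the law of $S\sim x$ lies in $\PPP$, so $0\le\opt_\XXX\le\opt_\PPP\le1$.

The usual inequality behind greedy algorithms~\cite{NWF} remains true when the budget holds only in expectation.

\begin{observation}\label{obs:greedy}
Let $g$ be a convex combination of the functions $\sigma_C$, let $S$ be a random subset of $V$, and let $M:=\max_{v\in V}\E[g(S\cup\{v\})-g(S)]$. Then $\opt_\PPP\le\E g(S)+kM$.
\end{observation}
\begin{proof}
Fix $O\subseteq V$. In any live-edge graph, a node reached from $O$ but not from $S$ becomes reached when a suitable single $v\in O$ is added to $S$. Hence $g(O)\le g(S)+\sum_{v\in O}(g(S\cup\{v\})-g(S))$, and so $g(O)\le\E g(S)+|O|M$. Now average over $O\sim p$ for an optimal $p\in\PPP$, using $\E g(O)\ge\opt_\PPP$, $\E|O|\le k$ and $M\ge0$.
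\end{proof}

\section{Approximation Algorithms}\label{sec:alg}
Fix $\eps,\delta\in(0,1)$. Polynomial time means polynomial in the input size, $1/\eps$ and $\log(1/\delta)$. Set
\[
  \eta:=\eps/4,\qquad N:=\lceil\eta^{-2}\ln(2m)\rceil,\qquad K:=kN,\qquad \lambda:=\eta N.
\]
For a random set $S\subseteq V$, define the \emph{soft minimum} of its expected coverages by
\[
  h(S):=-\frac1\lambda\ln\Big(\frac1m\sum_{C\in\CCC}e^{-\lambda\E\sigma_C(S)}\Big).
\]
This is a number determined by the law of $S$, and $h(\emptyset)=0$. The sum is at most $m$ and at least its largest term. As $(\ln m)/\lambda\le\eta$, we get
\begin{equation}\label{eq:soft}
  0\le h(S)\le\min_{C\in\CCC}\E\sigma_C(S)+\eta .
\end{equation}

\paragraph{Approximation via Hoeffding's Bound.}
We evaluate $h$ by simulation. Hoeffding's inequality~\cite{Hoeffding} states that the average of $T$ independent copies of a $[0,1]$-valued random variable differs from its mean by more than $s$ with probability at most $2e^{-2Ts^2}$.

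\begin{observation}\label{obs:estimate}
If $S$ can be sampled in polynomial time, then $h(S)$ can be estimated in polynomial time to within $\eta/K$, with failure probability at most $\beta:=\delta/(KnN)$.
\end{observation}
\begin{proof}
For each $C$, average $|\rho_L(S)\cap C|/|C|$ over $T=\lceil2K^2\eta^{-2}\ln(2m/\beta)\rceil$ independent draws of $S$ and $L$. With probability at least $1-\beta$, all $m$ averages are within $s=\eta/(2K)$ of their means $\E\sigma_C(S)$. Substituting them in the definition of $h$ changes the sum by a factor between $e^{-\lambda s}$ and $e^{\lambda s}$, and so changes $h$ by at most $s$. Evaluate the resulting expression numerically to within another $s$.
\end{proof}

\paragraph{One Greedy Step.}
A \emph{die} is a random variable that is uniform on $[N]$. The following lemma is the core of the proof.

\begin{lemma}\label{lem:step}
Let $S$ be a random subset of $V$ and let $J$ be a die, with any joint distribution. For $v\in V$ and $j\in[N]$, let $S^{v,j}$ equal $S\cup\{v\}$ if $J=j$, and $S$ otherwise. Then
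\[
  \max_{v,j}h(S^{v,j})-h(S)\ge\frac{\opt_\PPP-h(S)-\eta}{K}.
\]
\end{lemma}
\begin{proof}
The weights $z_C:=\frac1m e^{\lambda(h(S)-\E\sigma_C(S))}$ sum to $1$ by the definition of $h$. Put
\[
  g:=\sum_C z_C\sigma_C,\qquad \Delta_{v,j}:=\E[g(S^{v,j})-g(S)].
\]

First, $h$ gains almost as much as $g$. Fix $(v,j)$ and let $d_C:=\E[\sigma_C(S^{v,j})-\sigma_C(S)]$. The two sets differ only when $J=j$, so $0\le\lambda d_C\le\lambda/N=\eta$. For $s\in[0,\eta]$ we have $e^{-s}\le1-s+s^2\le1-(1-\eta)s$. Together with $-\ln y\ge1-y$, this gives
\begin{equation}\label{eq:gain}
  h(S^{v,j})-h(S)=-\frac1\lambda\ln\sum_C z_Ce^{-\lambda d_C}
  \ge\frac1\lambda\sum_C z_C\big(1-e^{-\lambda d_C}\big)\ge(1-\eta)\Delta_{v,j}.
\end{equation}

Second, some pair gains enough in $g$. By Jensen's inequality,
\[
  e^{\lambda\E g(S)}\le\sum_C z_Ce^{\lambda\E\sigma_C(S)}=e^{\lambda h(S)},
\]
so $\E g(S)\le h(S)$. The die shows exactly one face, so $\E[g(S\cup\{v\})-g(S)]=\sum_j\Delta_{v,j}$ for every $v$. Observation~\ref{obs:greedy} therefore yields
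\begin{equation}\label{eq:gap}
  \opt_\PPP\le h(S)+K\max_{v,j}\Delta_{v,j}.
\end{equation}
By \eqref{eq:gain} and \eqref{eq:gap}, some pair raises $h$ by at least $(1-\eta)(\opt_\PPP-h(S))/K$. The claim follows because $\opt_\PPP-h(S)\le1$.
\end{proof}

\paragraph{The Greedy Algorithm.}
Let $J_1,\dots,J_K$ be dice whose joint distribution can be sampled in polynomial time. A list of pairs $(v_1,j_1),\dots,(v_t,j_t)$ describes the random set
\[
  S_t:=\{v_i: i\le t,\ J_i=j_i\},\qquad S_0=\emptyset .
\]
The algorithm builds such a list.
\begin{quote}
For $t=1,\dots,K$: for each of the $nN$ possible pairs $(v_t,j_t)$, estimate $h(S_t)$ by Observation~\ref{obs:estimate} with fresh samples, and keep a pair with the largest estimate.
\end{quote}
The output is the list. The simulations use independent copies of the dice, and all expectations involving $S_t$ are taken over the dice with the list held fixed.

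\begin{lemma}\label{lem:run}
The algorithm runs in polynomial time and always has $\E|S_K|\le k$. With probability at least $1-\delta$, it has $\min_C\E\sigma_C(S_K)\ge(1-1/e)\opt_\PPP-\eps$.
\end{lemma}
\begin{proof}
We have $\E|S_K|\le\sum_t\Pr[J_t=j_t]=K/N=k$. There are $KnN$ estimates. Each takes polynomial time and, given the earlier rounds, fails with probability at most $\beta$. So with probability at least $1-\delta$ none fails, and every chosen pair is within $2\eta/K$ of the best. Lemma~\ref{lem:step}, applied to $S_{t-1}$ and $J_t$, then shows that $r_t:=\opt_\PPP-3\eta-h(S_t)$ satisfies
\[
  r_t\le(1-1/K)\,r_{t-1}.
\]
Since $r_0\le\opt_\PPP$, we get $r_K\le\opt_\PPP/e$, that is, $h(S_K)\ge(1-1/e)\opt_\PPP-3\eta$. Now apply~\eqref{eq:soft} and $4\eta=\eps$.
\end{proof}

It remains to choose the dice.

\subsection{Probabilistically Choosing Nodes}

\begin{theorem}\label{thm:nodes}
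In the setting of Section~\ref{sec:prelim}, for $\eps,\delta\in(0,1)$, one can compute in polynomial time an $x\in\XXX$ that with probability at least $1-\delta$ satisfies
\[
  \min_{C\in\CCC}\sigma_C(x)\ge(1-1/e)\opt_\PPP-\eps\ge(1-1/e)\opt_\XXX-\eps .
\]
\end{theorem}
\begin{proof}
Take $J_1,\dots,J_K$ independent. Output $x_v:=1-(1-1/N)^{c_v}$, where $c_v$ is the number of indices $t$ with $v_t=v$. The events $v\in S_K$ have probabilities $x_v$, and they are independent because they depend on disjoint sets of dice. Hence $S_K\sim x$ and $\sum_v x_v=\E|S_K|$, and Lemma~\ref{lem:run} applies.
\end{proof}

\subsection{Probabilistically Choosing Sets}

\begin{theorem}\label{thm:sets}
In the setting of Section~\ref{sec:prelim}, for $\eps,\delta\in(0,1)$, one can compute in polynomial time a $p\in\PPP$, supported on at most $\lceil16\eps^{-2}\ln(2m)\rceil$ sets, that with probability at least $1-\delta$ satisfies
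\[
  \min_{C\in\CCC}\sigma_C(p)\ge(1-1/e)\opt_\PPP-\eps .
\]
\end{theorem}
\begin{proof}
Take $J_1=\dots=J_K=J$ and let $B_j:=\{v_t:j_t=j\}$. Output the distribution $p$ that gives weight $1/N$ to each entry of the list $B_1,\dots,B_N$. Then $S_K=B_J$ has law $p$, and Lemma~\ref{lem:run} applies.
\end{proof}

Since $k\le n$, the support is within the bound $O(\eps^{-2}n\log m/k)$ of~\cite{BDGG}, where $\log m$ is read as a positive constant when $m=1$. This completes the proof of both theorems of~\cite{BDGG}.

\paragraph{Seed Sets of Size Exactly $k$.}
The set-based algorithm of~\cite{BDGG} returns sets of size $k$, as the conference version of that paper requires. We obtain this too, by treating the faces of the die in order.

\begin{observation}
In Theorem~\ref{thm:sets}, every set in the support can be required to have exactly $k$ nodes.
\end{observation}
\begin{proof}
Use one shared die, divide the run into $N$ phases of $k$ rounds, and allow only the face $j$ in phase $j$. As before, with probability at least $1-\delta$ no estimate fails.

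Consider a round of phase $j$. Let $S'$ be the random set at the start of the phase, $S$ the current one, and $B$ the set of nodes chosen so far in the phase. Then $\E\sigma_C(S)=\E\sigma_C(S')+\sigma_C(B)/N$. Put $H:=N(h(S)-h(S'))\ge0$, and use the notation of the proof of Lemma~\ref{lem:step}. Jensen's inequality gives
\[
  e^{\lambda g(B)/N}\le\sum_C z_Ce^{\lambda\sigma_C(B)/N}=e^{\lambda H/N},
\]
so $g(B)\le H$. Also $g(B\cup\{v\})-g(B)=N\Delta_{v,j}$. Observation~\ref{obs:greedy}, applied to the fixed set $B$, gives $\opt_\PPP\le H+K\max_v\Delta_{v,j}$. By~\eqref{eq:gain}, and allowing for the estimation error, the round raises $H$ by at least $(\opt_\PPP-H-3\eta)/k$.

Each phase starts with $H=0$, so it ends with $H\ge(1-1/e)\opt_\PPP-3\eta$. The average of these $N$ final values is $h(S_K)$, and~\eqref{eq:soft} gives the guarantee. Finally, each $B_j$ has at most $k$ nodes, and padding it to size $k$ lowers no coverage.
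\end{proof}

\section{Conclusion}
The node-based and set-based approximation theorems of~\cite{BDGG} are the same statement about a greedy algorithm, applied to two joint distributions of the dice. We estimated each candidate from scratch to keep the proof short, at the price of a large polynomial running time. It would be interesting to know whether sharing samples between candidates and rounds makes the algorithm competitive in practice.

\end{document}
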